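# Isolated Extremes and Optimal Sequential Outlier Detection in Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest additive outlier that can be detected in a time series with unknown trend and dependent errors is determined, when the probability of any false alarm in $n$ successive tests is bounded. It is governed by the largest *isolated* error, that is, the largest error whose neighbours are of ordinary size. A detector based on this quantity fits no model for the dependence or the tails, and keeps its level for all errors with finite variance and summable mixing coefficients. Under a regularity condition that holds whenever the errors contain some Gaussian white noise, it detects every outlier size that is detectable at level $n^{-\gamma}$, for any $\gamma>0$, by an oracle that knows the trend and the law of the errors and inspects $o(\log n)$ neighbours. Neither restriction on the oracle can be relaxed, for any detector. For a large class of ARMA errors, the same detector is first-order optimal among all procedures. Under heavy tails, delaying the decision by one observation lowers the detection boundary by a power of $n$.

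**Keywords:** Outlier detection, Non-stationary time series, Detection boundary, Adaptation

**MSC:** 62M10, 62G10, 62L10, 62G32

## 1 Introduction

A sensor that is monitored for faulty readings is tested very many times. If false alarms are to remain rare, each test must be strict, and small faults go unnoticed. Successive readings are usually dependent, and one would like to use this dependence to recover some of the lost power.

Heinrichs, Bastian and Dette (2025) studied this problem in the additive outlier model
$$X_i=\mu(i/n)+\varepsilon_i+c_i,\qquad i\in\mathbb N, \tag{1}$$
where $\mu$ is an unknown trend, $(\varepsilon_i)$ is stationary, and the hypotheses $H_0^{(i)}:c_i=0$ are tested one after another. They compare each residual with an extreme value quantile of the largest of $n$ errors. Their test is consistent against outliers of larger order than this maximum. This leaves open how small a detectable outlier can be, how much dependence helps, and whether the gain is available without a model for the errors.

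The gain can be large. Let $\varepsilon_i=\frac12\varepsilon_{i-1}+\eta_i$ with Student $t_5$ innovations. The largest of $n$ errors has order $n^{1/5}$. However, a large error is followed by an echo of half its size, and an outlier is not. To imitate an outlier, the noise needs two large innovations whose effects cancel, and the largest such imitation has size about $n^{1/11}$.

In this paper we show that the example reflects a general principle. Call an observation isolated if its neighbours are of ordinary size. We prove the following.

1. The largest isolated error is a lower bound for the size of detectable outliers. This holds even for oracles that know the model, provided that their memory is $o(\log n)$ and their level is polynomially small (Theorem 5).
2. The bound is attained by flagging an isolated observation if it exceeds all isolated observations of a clean initial period (Theorem 6 and Corollary 7). In this sense, forecasting from a short window offers no advantage over checking that the window is quiet.
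3. The restrictions on memory and level are sharp. The length of the initial period is optimal up to a constant factor (Theorem 9).
4. For linear errors, both restrictions can be dropped and the boundary is explicit (Theorem 11 and Corollary 12).

**Related Work** For Gaussian autoregressive and ARIMA models, likelihood ratio tests for additive outliers go back to Fox (1972) and Chang, Tiao and Chen (1988). The closest optimality result is due to Hall and Jin (2010), who showed that correlation lowers the detection boundary for sparse signals in Gaussian noise. Their procedure uses the covariance matrix or an estimate of it. The Gaussian case of Corollary 12(i) agrees with these works, and its constant is not new. For heavy tails, Resnick and Roy (2014) described extremes of finite moving averages that require several large innovations. This is the mechanism in the example above, although they do not consider detection.

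A second line of work calibrates a given anomaly score, such as the error of a neural forecast (Malhotra et al., 2015). Calibration is based on extreme value theory (Siffer et al., 2017; Hyndman and Frazier, 2026), or on ranks in a clean sample (Wilks, 1941; Bates et al., 2023; Barber and Pananjady, 2025). Our calibration is of the second kind, and comparing a reading with its neighbours is an old heuristic. The contribution is the proof that one fixed score is optimal for a nonparametric class of dependent errors, together with the limits of this optimality. We are not aware of an earlier result of this kind.

## 2 Methodology

### 2.1 The General Testing Problem

Fix an integer $K\ge2$. The first $Kn$ observations in (1) contain no outliers, and we test at the times $T=\{Kn+1,\dots,(K+1)n\}$. A *detector* with delay $d=d_n\in\mathbb N_0\cup\{\infty\}$ is a family $R=(R_i)_{i\in T}$ of rejection events, where $R_i$ is determined by the $X_j$ with $j\le i+d$.

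Write $P_0$ for the law without outliers, and $P_{i,c}$ for the law with a single outlier of size $c$ at time $i$. The level of $R$ and its power against outliers of size at least $u>0$ are
$$\operatorname{lev}(R)=P_0\Big(\bigcup_{i\in T}R_i\Big),\qquad \operatorname{pow}(R,u)=\inf_{i\in T}\ \inf_{|c|\ge u}P_{i,c}(R_i).$$
An *oracle* is a detector that may depend on $\mu$ and on the law of the errors. It has *memory* $\ell$ if $R_i$ is determined by the $X_j$ with $i-\ell\le j\le i+\min(\ell,d)$. This covers every perfectly trained forecasting or reconstruction method that uses such a window.

### 2.2 Mathematical Preliminaries

Throughout, limits refer to $n\to\infty$, the Euclidean norm is denoted by $|\cdot|$, and
$$w=\lceil n^{2/3}\rceil,\qquad m=\lceil\log^2n\rceil,\qquad L=\log\log n .$$
The interquartile mean of a distribution function $F$ is $2\int_{1/4}^{3/4}F^{-1}(s)\,ds$.

**Assumption 1** The function $\mu$ is continuous on $[0,\infty)$. The $c_i$ are deterministic, may depend on $n$, and vanish for $i\le Kn$. The maximal number of outliers among $w$ consecutive observations is $o(w)$.

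**Assumption 2** The process $(\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary, its strong mixing coefficients $\alpha_\varepsilon(j)$ are summable, and $v=E\varepsilon_0^2\in(0,\infty)$. The interquartile mean of $\varepsilon_0$ is zero.

The last condition is only a normalization, since a constant can be moved into $\mu$. No domain of attraction is assumed.

**Definition 3** A stationary process $\zeta$ is *shift regular* if, for every $q>1$, there is a constant $C_q$ with the following property. For every $k$ and every $y\in\mathbb R^{\mathbb Z}$ with at most $k$ non-zero entries, the law of $\zeta+y$ has a density $\Lambda_y$ with respect to the law of $\zeta$, and
$$E\,\Lambda_y(\zeta)^q\le\exp\{C_q(k+|y|^2)\}.$$

**Remark 4** This is a Harnack inequality of the type introduced by Wang (1997). Gaussian white noise with variance $\tau^2$ satisfies it, since $E\Lambda_y^q=\exp\{q(q-1)|y|^2/(2\tau^2)\}$. By the conditional Jensen inequality, it is preserved when an independent process is added. Hence *every stationary process observed with independent Gaussian measurement noise is shift regular*. In particular, so is every Gaussian process with spectral density bounded away from zero.

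The condition also holds if $|\log\Lambda_y|\le C\sum_j|y_j|$. This covers causal invertible ARMA processes with Student, Laplace or logistic innovations. It also covers Markov chains of finite order with Lipschitz logarithmic transition density, such as ARCH processes with Student innovations.

### 2.3 Critical Values

For a sequence $x$, we measure the size of the neighbours of $x_i$ by
$$N_i(x)=\max_{1\le k\le m}\ \frac1{k+L}\sum_{j\in J_k}x_{i+j}^2,\qquad J_k=\{-k,\dots,\min(k,d)\}\setminus\{0\}.$$
This quantity does not involve $x_i$ itself. By the ergodic theorem, $\sup_{k\ge1}\big(\sum_{0<|j|\le k}\varepsilon_j^2-\frac52vk\big)$ is almost surely finite. Since $L\to\infty$,
$$P\big(N_i(\varepsilon)\le\tfrac52v\big)\to1. \tag{2}$$
With the convention $\max\emptyset=0$, the *largest isolated error* is
$$M_n=\max\{|\varepsilon_i|:\ i\in T,\ N_i(\varepsilon)\le6v\}.$$
By (2), only a vanishing fraction of the time points is excluded. Nevertheless, $M_n$ can be far smaller than $\max_{i\in T}|\varepsilon_i|$. The first theorem shows that oracles cannot detect outliers below $M_n$.

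**Theorem 5** *Let Assumption 2 hold and let $\beta,\gamma>0$. Suppose that there are oracles $R^*$ with delay $d$ such that*
$$\operatorname{lev}(R^*)\le n^{-\gamma}\quad\text{and}\quad\operatorname{pow}(R^*,u_n)\ge\beta \tag{3}$$
*in one of the following situations.*

*(a) The errors are shift regular, and $R^*$ has memory $o(\log n)$.*

*(b) The oracles have memory $o(\log n)$, and (3) holds when the errors are replaced by $\varepsilon+\tau\xi$. Here $\tau>0$ is any constant and $\xi$ is independent standard Gaussian white noise.*

*(c) The errors form a shift regular Markov chain of finite order, and $d=o(\log n)$. The memory of $R^*$ is arbitrary.*

*Then $u_n-M_n\to\infty$ in probability.*

Part (b) needs nothing beyond Assumption 2. For general errors, a short-memory oracle can therefore beat $M_n$ only by using features that an arbitrarily small amount of noise destroys.

To attain the bound, divide time into consecutive blocks of length $w$. For $i>w$, let $\hat\mu_i$ be the empirical interquartile mean of the block preceding the block of $i$, and let $\hat\varepsilon_i=X_i-\hat\mu_i$. Let $\hat v$ be the average of $\hat\varepsilon_i^2$ over $w<i\le Kn$. Define the critical value
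$$\hat q=\sqrt{\hat v}+\max\{|\hat\varepsilon_j|:\ w+m<j\le Kn-m,\ N_j(\hat\varepsilon)\le5\hat v\},$$
and reject $H_0^{(i)}$ if
$$N_i(\hat\varepsilon)\le3\hat v\quad\text{and}\quad|\hat\varepsilon_i|>\hat q. \tag{4}$$
This rule has delay $\min(d,m)$.

**Theorem 6** *Let Assumptions 1 and 2 hold.*

*(i) The probability that (4) rejects at some $i\in T$ with no outlier in $\{i-m,\dots,i+m\}$ is at most $1/K+o(1)$. In particular, its level is at most $1/K+o(1)$.*

*(ii) Suppose that $u_n-M_n\to\infty$ in probability. If $i=i_n\in T$ satisfies $|c_i|\ge u_n$ and no other outlier lies within distance $m$ of $i$, then (4) rejects $H_0^{(i)}$ with probability tending to one.*

Combining the two theorems gives the main result.

**Corollary 7** *Let $\mu$ be continuous and let the conditions of Theorem 5 hold. Then the detector $\hat R$ in (4) satisfies*
$$\limsup_{n\to\infty}\operatorname{lev}(\hat R)\le1/K\quad\text{and}\quad\operatorname{pow}(\hat R,u_n)\to1 .$$

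**Remark 8**

1. Nothing is lost in the outlier size $u_n$, and any positive power $\beta$ is improved to power one. The only concession is in the level, where $\gamma$ may be arbitrarily small. The results also hold along subsequences.

2. In (a), it suffices that the oracle has a fixed level $\alpha<1$, and power $\beta$, over $n^{1+\gamma}$ consecutive tests, where $0<\gamma\le1$. Indeed, choose $b\sim n^\gamma/2$ blocks of $n$ tests, separated by gaps of length $n$, and let $p_1,\dots,p_b$ be their levels. Then $1-\alpha\le\prod_j(1-p_j)+b\,\alpha_\varepsilon(\lfloor n/2\rfloor)$, and the last term tends to zero. Hence some block has level $O(n^{-\gamma})$, and by stationarity its tests can be moved to $T$.

3. The results are asymptotic, and the constants in (4) are not tuned for finite samples. They make no claim about patches of outliers, or about additional alarms within distance $m$ of a true outlier. The initial period is longer than that of Heinrichs, Bastian and Dette (2025), who assume an estimator that extrapolates the tail.

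### 2.4 Limits of Adaptation

Corollary 7 restricts the memory and the level of the oracle, and it uses about $n/\alpha$ clean observations for level $\alpha$. The next result shows that no detector can avoid any of these three features.

Let $\mathcal P$ be the class of models with constant $\mu$ and errors that satisfy Assumption 2, are geometrically mixing, have eight finite moments, and contain an independent standard Gaussian white noise component. All these errors are shift regular.

**Theorem 9** *Let $R$ be a sequence of detectors with delay $d\le n$, not depending on the model, such that $\limsup\operatorname{lev}(R)\le\alpha$ for every model in $\mathcal P$.*

*(i) Let $\beta>\alpha$, and let $\ell_n\to\infty$ be integers with $\ell_n\le\log n$. There are a model in $\mathcal P$ and oracles $R^*$ with delay $0$ and memory $\ell_n$ such that, along a subsequence, $\operatorname{lev}(R^*)\le e^{-\ell_n/300}$ and*
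$$\operatorname{pow}\big(R^*,4\sqrt{\log n}\big)\to1,\qquad\operatorname{pow}\big(R,n^{1/10}\big)\le\beta. \tag{5}$$

*(ii) Let $\beta>e(K+2)\alpha$. There are a model in $\mathcal P$ with i.i.d. errors and oracles $R^*$ with memory $0$ such that, along a subsequence, $\operatorname{lev}(R^*)\le2/n$ and (5) holds.*

With $\ell_n=\lfloor\delta\log n\rfloor$, part (i) shows that memory $o(\log n)$ cannot be replaced by $\delta\log n$ for any $\delta>0$. With a suitable $\ell_n=o(\log n)$, it shows that $n^{-\gamma}$ cannot be replaced by any level of the form $n^{-o(1)}$. By part (ii), every detector with level $\alpha$ and the power property of Corollary 7 needs $K+2\ge1/(e\alpha)$.

## 3 Results for Linear Errors

For linear errors, the boundary can be computed, and the comparison extends to all oracles at a fixed level.

**Assumption 10** The errors satisfy
$$\varepsilon_i=\sum_{j\ge0}a_j\eta_{i-j},\qquad\eta_i=\sum_{j\ge0}\pi_j\varepsilon_{i-j},$$
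where $\sum a_jz^j$ and $\sum\pi_jz^j$ are reciprocal power series with geometrically decaying coefficients and $a_0=\pi_0=1$. The $\eta_i$ are i.i.d. with finite variance and a positive, continuous density $f$ of bounded variation, such that
$$-\log f(x)\sim\psi(|x|)\quad\text{as }|x|\to\infty .$$
The function $\psi$ is non-decreasing, vanishes on $[0,1]$ and is regularly varying with index $p\ge0$. Further, $\psi(x)-2\log x$ is eventually non-decreasing.

Causal ARMA processes with absolutely continuous innovations are geometrically mixing (Mokkadem, 1988), so for them the mixing condition in Assumption 2 is automatic. Define $d^*=\sup\{j:\pi_j\ne0\}$ and
$$\Psi_d(u)=\sum_{j=0}^d\psi(u|\pi_j|)-\log u .$$

**Theorem 11** *Let $\mu$ be continuous and let Assumptions 2 and 10 hold. Let $u_n\to\infty$ satisfy*
$$\min(d,d^*,\log u_n)\le(\log n)^{3/4}\quad\text{and}\quad\Psi_d(u_n)/\log n\to t\in(0,\infty).$$

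*(i) If $t>1$, then $u_n-M_n\to\infty$ in probability, and hence $\operatorname{pow}(\hat R,u_n)\to1$.*

*(ii) If $t<1$, then all oracles $R^*$ with delay $d$, whatever their memory, satisfy $\operatorname{pow}(R^*,u_n)\le\operatorname{lev}(R^*)+o(1)$.*

**Corollary 12** *Let $\mu$ be continuous, let Assumptions 2 and 10 hold, and fix $d\le\infty$ and $\epsilon\in(0,1)$.*

*(i) If $-\log f(x)\sim\kappa|x|^p$ with $\kappa,p>0$, let*
$$u_n^*=\bigg(\frac{\log n}{\kappa\sum_{j=0}^d|\pi_j|^p}\bigg)^{1/p}.$$

*(ii) If $-\log f(x)\sim(\nu+1)\log|x|$ with $\nu>2$, and $s=\#\{j\le d:\pi_j\neq0\}$ is finite, let*
$$u_n^*=n^{1/(s(\nu+1)-1)}.$$

*(iii) If $f$ is as in (ii), $d=\infty$ and $|\pi_j|^{1/j}\to\vartheta\in(0,1)$, let*
$$u_n^*=\exp\sqrt{\tfrac{2\log(1/\vartheta)}{\nu+1}\log n}.$$

*In case (i), the two conclusions of Theorem 11 hold for $(1+\epsilon)u_n^*$ and $(1-\epsilon)u_n^*$, respectively. In cases (ii) and (iii), they hold for $(u_n^*)^{1+\epsilon}$ and $(u_n^*)^{1-\epsilon}$.*

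Table 1 evaluates the boundary for the two filters simulated by Heinrichs, Bastian and Dette (2025), namely (AR) $\varepsilon_i=\frac12\varepsilon_{i-1}+\eta_i$ and (MA) $\varepsilon_i=\eta_i+\frac12\eta_{i-1}$. It also gives the size of the largest error, which determines their critical value.

| Errors | Largest error | $d=0$ | $d=1$ | $d=2$ | $d=\infty$ |
|---|---|---|---|---|---|
| AR, normal | 1.155 | 1 | 0.894 | 0.894 | 0.894 |
| MA, normal | 1.118 | 1 | 0.894 | 0.873 | 0.866 |
| AR, $t_5$ | $n^{1/5}$ | $n^{1/5}$ | $n^{1/11}$ | $n^{1/11}$ | $n^{1/11}$ |
| MA, $t_5$ | $n^{1/5}$ | $n^{1/5}$ | $n^{1/11}$ | $n^{1/17}$ | $\exp\sqrt{\frac{\log2}{3}\log n}$ |

*Table 1: The boundary $u_n^*$. Entries for standard normal innovations are multiples of $\sqrt{2\log n}$.*

## 4 Proofs

We write $u=u_n$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

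### 4.1 Proof of Theorem 5

The idea is that an isolated extreme error and a genuine outlier produce windows at distance $o(\sqrt{\log n})$ from each other. By shift regularity, the noise can cover this distance at a cost of only $n^{-o(1)}$ in probability.

Let $\zeta=\varepsilon+\tau\xi$, with $\tau=0$ in cases (a) and (c). In all cases $\zeta$ is shift regular. In (a) and (b), let $\ell\ge1$ be a bound of order $o(\log n)$ for the memory. In (c), let $\ell\ge1$ be such a bound for both $d$ and the order of the chain.

Put $I=J_\ell\cup\{0\}$ and $\zeta^{(i)}=(\zeta_{i+j})_{j\in I}$, and let $\mathbf e\in\mathbb R^I$ be the unit vector at $0$. Define
$$\rho^2=6(v+\tau^2)(\ell+L),\qquad B=\{x\in\mathbb R^I:|x|\le3\rho\},$$
$$\mathcal C=\{\pm(u+l):l=0,\dots,n\},\qquad\mathcal D=\bigcup_{c\in\mathcal C}(c\mathbf e+B).$$
Then $\rho\to\infty$ and $\rho^2=o(\log n)$. By the argument for (2), $P(\zeta^{(i)}\in B)\to1$.

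**Lemma 13** *Fix $\beta>0$ and $\delta\in(0,1)$. For all large $n$, the following holds. Let $\varphi:\mathbb R^I\to[0,1]$ be measurable with $E\varphi(\zeta^{(i)}+c\mathbf e)\ge\beta$ for all $c\in\mathcal C$, and let $F$ be an event determined by $(\zeta_j)_{j<i-\ell}$. Then*
$$P(F,\ \zeta^{(i)}\in\mathcal D)\le n^{3\delta}E[1_F\,\varphi(\zeta^{(i)})]+n^{-2}.$$

*Proof.* Regard $y\in2B$ as a sequence supported on $i+I$. Choose $q$ with $\delta(q-1)\ge6$. By Definition 3, $E\Lambda_y^q\le n$ for large $n$, uniformly in $y\in2B$. Splitting according to whether $\Lambda_y\le n^\delta$, as in Mironov (2017), we obtain for every measurable $g$ with values in $[0,1]$ that
$$Eg(\zeta+y)\le n^\delta Eg(\zeta)+n^{-\delta(q-1)}E\Lambda_y^q\le n^\delta Eg(\zeta)+n^{-5}. \tag{6}$$

Let $\varphi_c=\varphi\,1_{c\mathbf e+B}$ and $V_c=\int\varphi_c(x)\,dx/\operatorname{vol}(2B)$. Let $Y$ be uniform on $2B$ and independent of $\zeta$. Then
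$$E\varphi_c(x+Y)\le V_c\ \text{ for all }x,\quad\text{with equality for }x\in c\mathbf e+B, \tag{7}$$
because in the latter case $x+2B$ contains $c\mathbf e+B$.

First, we bound $V_c$ from below. Fix $y\in2B$, and apply (6) with the shift $-y$ to $g(z)=\varphi_c(z^{(i)}+c\mathbf e+y)$. This gives
$$\beta-P(\zeta^{(i)}\notin B)\le E\varphi_c(\zeta^{(i)}+c\mathbf e)\le n^\delta E\varphi_c(\zeta^{(i)}+c\mathbf e+y)+n^{-5}.$$
Averaging over $y$ and using (7), we obtain $V_c\ge n^{-\delta}\beta/2$ for large $n$.

Second, shifts supported on $i+I$ do not affect $F$. Hence (7) and (6) yield
$$V_c\,P(F,\ \zeta^{(i)}\in c\mathbf e+B)\le E[1_F\varphi_c(\zeta^{(i)}+Y)]\le n^\delta E[1_F\varphi_c(\zeta^{(i)})]+n^{-5}.$$
Each point lies in at most $12\rho+2$ of the balls $c\mathbf e+B$. Summing over $c$, we find
$$P(F,\ \zeta^{(i)}\in\mathcal D)\le\frac{2n^\delta}{\beta}\Big((12\rho+2)\,n^\delta E[1_F\varphi(\zeta^{(i)})]+(2n+2)n^{-5}\Big),$$
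which proves the lemma. ∎

Fix $\delta<\min(\gamma/3,1)$. We claim that
$$P(\zeta^{(i)}\in\mathcal D\text{ for some }i\in T)\to0. \tag{8}$$

In cases (a) and (b), the indicator of $R_i^*$ is a function $\varphi_i$ of the centered observations $X_j-\mu(j/n)$, $j\in i+I$. By (3), it satisfies the condition of Lemma 13. Let $F_i$ be the event that no $R_j^*$ with $j<i-2\ell$ occurs. Under $P_0$, this event is determined by $(\zeta_j)_{j<i-\ell}$.

The event $F_i\cap R_i^*$ can occur only at the first alarm or within $2\ell$ steps after it. Hence $\sum_iP_0(F_i\cap R_i^*)\le(2\ell+1)n^{-\gamma}$. If there is no alarm, all $F_i$ occur. The probability in (8) is therefore at most
$$n^{-\gamma}+\sum_{i\in T}P(F_i,\ \zeta^{(i)}\in\mathcal D)\le n^{-\gamma}+(2\ell+1)n^{3\delta-\gamma}+n^{-1}\to0.$$

In case (c), let $G_i=R_i^*\setminus\bigcup_{j<i-d}R_j^*$. The events removed are determined before time $i$, so that
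$$P_{i,c}(G_i)\ge\beta-n^{-\gamma}\quad(c\in\mathcal C),\qquad\sum_{i\in T}P_0(G_i)\le(d+1)n^{-\gamma}.$$
Let $\varphi_i(x)$ be the probability of $G_i$ when the centered observations on $i+I$ are set to $x$, and the earlier errors are drawn from their conditional law given $(\varepsilon_{i-\ell},\dots,\varepsilon_{i-1})=(x_{-\ell},\dots,x_{-1})$. By the Markov property, $E\varphi_i(\varepsilon^{(i)}+c\mathbf e)=P_{i,c}(G_i)$ for all $c$, including $c=0$. Apply Lemma 13 with $\beta/2$ and with the sure event as $F$. This bounds the probability in (8) by $(d+1)n^{3\delta-\gamma}+n^{-1}\to0$.

Finally, let $A$ be the event that some $i\in T$ satisfies $N_i(\varepsilon)\le6v$ and $u-\rho<|\varepsilon_i|\le n$. On $A$, consider the first such $i$. Since $\ell\le m$, we have $\sum_{j\in J_\ell}\varepsilon_{i+j}^2\le\rho^2$. Thus $|\varepsilon^{(i)}-c\mathbf e|\le2\rho$ for some $c\in\mathcal C$.

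Given $\varepsilon$, Markov's inequality shows that $|\tau\xi^{(i)}|\le\rho$ with probability at least $1/2$, and in that case $\zeta^{(i)}\in\mathcal D$. So (8) implies $P(A)\to0$. Moreover, $P(\max_{i\in T}|\varepsilon_i|>n)\le v/n$. By (2), the set defining $M_n$ is non-empty with probability tending to one. Hence $P(M_n>u-\rho)\to0$. ∎

### 4.2 Proof of Theorem 6

Let $\Delta=\max_{w<i\le(K+2)n}|\hat\mu_i-\mu(i/n)|$. By Proposition 14 below, $\Delta\to0$ and $\hat v\to v$ in probability. If $w+m<i\le(K+1)n$ and there is no outlier in $i+J_m$, Minkowski's inequality gives
$$\big|N_i(\hat\varepsilon)^{1/2}-N_i(\varepsilon)^{1/2}\big|\le\sqrt2\,\Delta .$$
Thus, on an event with probability tending to one, $2\Delta\le\sqrt{\hat v}$ and, for all such $i$,
$$N_i(\varepsilon)\le\tfrac52v\ \Rightarrow\ N_i(\hat\varepsilon)\le3\hat v\ \Rightarrow\ N_i(\varepsilon)\le4v\ \Rightarrow\ N_i(\hat\varepsilon)\le5\hat v\ \Rightarrow\ N_i(\varepsilon)\le6v. \tag{9}$$

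(i) Let $Y_j=|\varepsilon_j|\,1\{N_j(\varepsilon)\le4v\}$. On the event above, a rejection at a time $i$ with no outlier within distance $m$ implies
$$Y_i=|\varepsilon_i|>\hat q-\Delta\ge\max_{w+m<j\le Kn-m}Y_j .$$
For large $n$, the range of $j$ contains $K-1$ intervals of length $n$ that are separated from each other and from $T$ by at least $n/K$. Let $Z_1,\dots,Z_{K-1}$ be the maxima of the $Y_j$ over these intervals, and let $Z_K$ be the maximum over $T$. These variables have a common distribution function $G$.

Using independent auxiliary randomness, let $U_b$ be uniform on $[G(Z_b-),G(Z_b)]$. Each $U_b$ is uniform on $[0,1]$, and $Z_K>Z_b$ implies $U_K\ge U_b$.

Two variables that are bounded by one, and depend on the errors up to time $i$ and from time $i+j$ on, respectively, have covariance at most $4\alpha_\varepsilon(j)$ in absolute value (Ibragimov, 1962). Applying this $K-1$ times shows that $(U_1,\dots,U_K)$ converges weakly to a vector of independent uniform variables. By the portmanteau theorem,
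$$\limsup P\Big(Z_K>\max_{b<K}Z_b\Big)\le\limsup P\Big(U_K\ge\max_{b<K}U_b\Big)\le1/K .$$

(ii) By (9), with probability tending to one, $\hat q-\sqrt{\hat v}-\Delta$ is at most the maximum of $K$ variables that are distributed as $M_n$. Hence $u-\hat q\to\infty$ in probability. Further, $|\hat\varepsilon_i|\ge u-|\varepsilon_i|-\Delta=u-O_P(1)$. So the second condition in (4) holds with probability tending to one. By (2) and (9), so does the first. ∎

### 4.3 Proof of Theorem 9

We construct errors with rare spikes that are announced by a secret pattern in the preceding observations. An oracle recognizes the patterns. A detector cannot learn them, because it hardly ever sees two spikes announced by the same pattern. Arguments of this kind are familiar from universal classification (Wyner and Ziv, 1996) and from coincidence bounds in distribution testing (Paninski, 2008).

**Construction.** For integers $n_1<n_2<\dots$, write $l_k=\ell_{n_k}$ and
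$$g_k=e^{l_k/256},\quad p_k=g_k/n_k,\quad b_k=g_k^32^{-l_k},\quad r_k=p_k/b_k,\quad h_k=n_k^{1/10}.$$
Then $b_k\le1$ and $p_k\le r_k\le n_k^{-0.3}$. Let the $n_k$ grow so quickly that
$$\sum_kg_k^{-3}<\infty,\qquad\sum_kn_k^{-0.3}\le\tfrac1{32},\qquad\sum_{j>k}n_j^{-0.3}\le n_k^{-2},\qquad2+\sum_{j<k}h_j\le\sqrt{\log n_k}.$$

Draw a parameter $\theta=(\sigma_k,\mathcal B_k)_{k\ge1}$ with independent components. Here $\sigma_k$ is uniform on $\{0,1\}$, and $\mathcal B_k$ contains each word in $\{\pm1\}^{l_k}$ independently with probability $b_k$.

Let $\xi_i$ be standard normal, $V_i$ uniform on $\{\pm1\}$ and $U_{i,k}$ uniform on $[0,1]$, all independent. With $W_{i,k}=(V_{i-l_k},\dots,V_{i-1})$, define
$$\varepsilon_i=\xi_i+2V_i+\sum_kh_kZ_{i,k},\qquad Z_{i,k}=\begin{cases}1\{U_{i,k}\le p_k\}&\text{if }\sigma_k=0,\\1\{U_{i,k}\le r_k,\ W_{i,k}\in\mathcal B_k\}&\text{if }\sigma_k=1.\end{cases}$$
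We observe $X_i=\varepsilon_i+c_i$. Normalizing the errors only moves a constant into $\mu$.

By Chebyshev's inequality and the Borel–Cantelli lemma, almost every $\theta$ satisfies $|\mathcal B_k|\le2g_k^3$ for large $k$. Fix such a $\theta$. Then $P(Z_{i,k}=1)\le2p_k\le2n_k^{-255/256}$ for large $k$, so $E\varepsilon_0^8<\infty$ by Minkowski's inequality.

Replacing $(V_i)_{i\le0}$ by an independent copy leaves $(\varepsilon_i)_{i\ge j}$ unchanged, except with probability at most $\sum_{k:l_k\ge j}l_kr_k=O(e^{-j/4})$. The modified sequence is independent of $(\varepsilon_i)_{i\le0}$. Thus the errors are geometrically mixing, and the model belongs to $\mathcal P$.

From now on $n=n_k$, and the index $k$ is dropped where possible.

**The oracle.** Let $\sigma_k=1$. Reject at time $i$ if $|X_i|>3\sqrt{\log n}$ and the vector of signs of $X_{i-l},\dots,X_{i-1}$ has Hamming distance greater than $l/8$ from every word in $\mathcal B$.

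The sign of $\varepsilon_j$ can differ from $V_j$ only if $V_j\xi_j\le-2$, or if $U_{j,k'}\le r_{k'}$ for some $k'$. For $j<i$, these events have probability at most $1/16$, and they are independent of each other and of $Z_i$. By Hoeffding's inequality, more than $l/8$ of the $l$ relevant events occur with probability at most $e^{-l/128}=g^{-2}$.

A false alarm at $i$ requires $|\xi_i|>2\sqrt{\log n}$, or a spike with index greater than $k$, or $Z_i=1$ together with more than $l/8$ sign errors. So for large $k$ the level is at most
$$n\,(2n^{-2}+2pg^{-2})\le4/g\le e^{-l/300}.$$

Now let $|c_i|\ge4\sqrt{\log n}$. The oracle fails to reject only if $|\varepsilon_i|\ge\sqrt{\log n}$, or there are more than $l/8$ sign errors, or $W_i$ is within distance $l/4$ of $\mathcal B$. By Hoeffding's inequality, the last event has probability at most $2g^3e^{-l/8}\to0$. Hence the power tends to one.

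**The two values of $\sigma_k$ cannot be distinguished.** Let $\bar n=(K+2)n$, and let $Q_s$ be the law of $(\varepsilon_1,\dots,\varepsilon_{\bar n})$, averaged over $\theta$ given $\sigma_k=s$. Condition on all variables except $\sigma_k$, $\mathcal B_k$ and $(U_{i,k})_i$. Let $n_x$ be the number of $i\le\bar n$ with $W_i=x$.

For both values of $s$, the vectors $(Z_i:W_i=x)$ are independent across words $x$, and all their entries have mean $p$. The number $\Sigma$ of ones in such a vector satisfies $E\Sigma(\Sigma-1)\le n_x^2p^2/b$. The probability that its only one is at position $i$ equals $p-P(Z_i=1,\Sigma\ge2)$. Summing the differences over all non-zero configurations shows that the two laws of the vector have total variation distance at most $3n_x^2p^2/b$.

Since $P(W_i=W_j)=2^{-l}$ for $i\ne j$, and $2^l\le n$,
$$\|Q_0-Q_1\|_{TV}\le\frac{3p^2}{b}\big(\bar n+\bar n^22^{-l}\big)=O(1/g)\to0. \tag{10}$$

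**The detector.** Let $\Pi_k(\theta)=n^{-1}\sum_{i\in T}P_{i,h}(R_i)$, which is an upper bound for $\operatorname{pow}(R,n^{1/10})$. If $\sigma_k=0$, a spike is the same as an outlier:
$$P_0(R_i\mid Z_i=1)=P_{i,h}(R_i\mid Z_i=0)\ge P_{i,h}(R_i)-p .$$
The variable $\bar Z=(np)^{-1}\sum_{i\in T}Z_i$ has mean one and variance at most $1/g$. Therefore
$$\Pi_k-p\le E_0\big[\bar Z\,1_{\bigcup_iR_i}\big]\le\operatorname{lev}(R)+g^{-1/2}.$$
By dominated convergence, the average of $(\operatorname{lev}(R)-\alpha)_+$ over $\theta$ tends to zero. So $E[\Pi_k\mid\sigma_k=0]\le\alpha+o(1)$.

Now $\Pi_k$ is the expectation of a $[0,1]$-valued function of $\varepsilon_1,\dots,\varepsilon_{\bar n}$ that does not depend on $\theta$. Hence (10) gives $E[\Pi_k\mid\sigma_k=1]\le\alpha+o(1)$. By Markov's inequality,
$$P(\sigma_k=1,\ \Pi_k\le\beta)\ge\tfrac12(1-\alpha/\beta)-o(1).$$
With positive probability, this event therefore occurs for infinitely many $k$. Almost every such $\theta$ proves (i).

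For (ii), redefine $Z_{i,k}=1\{U_{i,k}\le1/((K+2)n_k)\}$ if $\sigma_k=0$, and $Z_{i,k}=0$ if $\sigma_k=1$. The errors are now i.i.d. When $\sigma_k=1$, the oracle $\{|X_i|>3\sqrt{\log n}\}$ has the required properties.

Let $\theta$ have $\sigma_k=1$, and let $\theta'$ differ from it only in $\sigma_k$. Under $\theta'$, consider the disjoint events that $i\in T$ is the only time up to $\bar n$ with $Z_i=1$. They show that the level of $R$ under $\theta'$ is at least
$$\frac n{\bar n}\Big(1-\frac1{\bar n}\Big)^{\bar n-1}\Pi_k(\theta)\ge\frac{\Pi_k(\theta)}{e(K+2)}.$$
Thus $E[\Pi_k\mid\sigma_k=1]\le e(K+2)\alpha+o(1)$, and the proof ends as before. ∎

### 4.4 Proofs of Theorem 11 and Corollary 12

Choose $C_0$ such that $u\sum_{j>C_0\log u}|\pi_j|\to0$, and put
$$D=\min(d,d^*,\lceil C_0\log u\rceil),\qquad H=D+L,\qquad S(x)=\sum_{j=0}^D\psi(x|\pi_j|).$$
For large $n$, we have $\Psi_d(u)=S(u)-\log u$. Since $S(u)\ge\psi(u)\ge2\log u-C$, it follows that $S(u)\asymp\log n$. As $S(u)\le Cu^{p+1}\log u$, the size $u$ exceeds a positive power of $\log n$, and so $H=o(u)$. Moreover, $D\le m$ and
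$$(D+1)(\psi(H)+\log H)=o(\log n). \tag{11}$$
Indeed, if $p=0$, then $D=O((\log n)^{3/4})$ and $\psi(H)=(\log n)^{o(1)}$. If $p>0$, then $\psi(u)=O(\log n)$ implies $H=O(\log\log n)$.

Fix $\delta\in(0,1/4)$ and $C_1\ge1$, and let $|y|\le C_1H$. By regular variation, there is a constant $C_2$ such that $-\log f(z+y)$ lies between $(1-\delta)\psi(|z|)$ and $(1+\delta)\psi(|z|)$ whenever $|z|\ge C_2H$. For $|z|<C_2H$, both $|\log f(z+y)|$ and $\psi(|z|)$ are $O(\psi(H))$. Together with (11), this gives
$$(1-\delta)S(|x|)-o(\log n)\le-\sum_{j=0}^D\log f(\pi_jx+y_j)\le(1+\delta)S(|x|)+o(\log n), \tag{12}$$
uniformly in $x\in\mathbb R$ and $|y_j|\le C_1H$.

(i) Choose $\lambda<1$ with $|\pi_j|\le C\lambda^j$. By Markov's inequality, $\sum_{l>m}\lambda^l|\varepsilon_{-l}|\le1$ except with probability $O(\lambda^m)=o(1/n)$. Suppose that this bound holds, that $N_0(\varepsilon)\le6v$, and that $|\varepsilon_0|>u-L$. Then $\varepsilon_l^2\le6v(|l|+L)$ for $l\in J_m$. Hence, for $0\le j\le D$,
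$$|\eta_j-\pi_j\varepsilon_0|\le\sum_{k\ge0}|\pi_k|\sqrt{6v(D+k+L)}+C\le C\sqrt H .$$
Some $x\in\pm(u+\mathbb N_0)$ lies within distance $L$ of $\varepsilon_0$. For a suitable $C_1$, it satisfies $|\eta_j-\pi_jx|\le C_1H$ for all $0\le j\le D$.

By independence, (11) and (12), the probability that such an $x$ exists is at most
$$n^{o(1)}\sum_{l\ge0}e^{-(1-\delta)S(u+l)}.$$
For $x\ge u$ we have $S(x)\ge S(u)+2\log(x/u)$. The bound is therefore at most
$$n^{o(1)}\,u\,e^{-(1-\delta)S(u)}=\exp\{-\Psi_d(u)+\delta S(u)+o(\log n)\},$$
which is $o(1/n)$ for small $\delta$, because $t>1$. A union bound over $T$ yields $P(M_n>u-L)\to0$, and Theorem 6(ii) applies.

(ii) We use the truncated second moment method (Ingster, 1997). Let $\mathcal C=(u+3H\mathbb N_0)\cap[u,(1+\delta)u]$, so that $|\mathcal C|\ge\delta u/(3H)$.

An outlier $c\in\mathcal C$ at time $i$ has the same effect on the data as adding $c\pi_j$ to $\eta_{i+j}$ for all $j\ge0$. Shifts with $j>d$ do not affect $R_i^*$. Since $f$ has bounded variation, omitting those with $D<j\le d$ changes probabilities by at most $Cu\sum_{D<j\le d}|\pi_j|\to0$. Define
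$$\Gamma_i=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\ \prod_{j=0}^D\frac{f(\eta_{i+j}-c\pi_j)}{f(\eta_{i+j})}\,1\{|\eta_{i+j}-c\pi_j|\le H\},\qquad\bar\Gamma=\frac1n\sum_{i\in T}\Gamma_i .$$
The indicators remove probability at most $(D+1)P(|\eta_0|>H)\to0$, and $E_0\Gamma_i\le1$. Averaging over $i$ and $c$ therefore gives
$$\operatorname{pow}(R^*,u)\le E_0\big[\bar\Gamma\,1_{\bigcup_iR_i^*}\big]+o(1)\le\operatorname{lev}(R^*)+(\operatorname{Var}_0\bar\Gamma)^{1/2}+o(1).$$

The indicators with $j=0$ are disjoint for different $c$, so at most one summand in $\Gamma_i$ is non-zero. By regular variation, $S((1+\delta)u)\le(1+\delta)^{p+1}S(u)+C(D+1)$. As $f$ is bounded, (11) and (12) imply
$$\log\Gamma_i\le-\log u+(1+\delta)^{p+2}S(u)+o(\log n)=(t+O(\delta)+o(1))\log n .$$
For small $\delta$, we thus have $\Gamma_i\le n^{t'}$ with some $t'<1$. The $\Gamma_i$ are $D$-dependent, so $\operatorname{Var}_0\bar\Gamma\le(2D+1)n^{t'-1}\to0$. This proves the theorem.

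For Corollary 12, take $\psi(x)=\kappa(x^p-1)_+$ in case (i), and $\psi(x)=(\nu+1)\log_+x$ otherwise. As $u\to\infty$, the function $\Psi_d(u)$ is asymptotic in the three cases to
$$\kappa u^p\sum_{j=0}^d|\pi_j|^p,\qquad(s(\nu+1)-1)\log u,\qquad\frac{(\nu+1)\log^2u}{2\log(1/\vartheta)}.$$
The first expression follows by dominated convergence, and the third from $\log|\pi_j|\sim j\log\vartheta$. Theorem 11 now applies with $t=(1\pm\epsilon)^p$, $t=1\pm\epsilon$ and $t=(1\pm\epsilon)^2$, respectively. ∎

### 4.5 Trend Estimation

**Proposition 14** *Under Assumptions 1 and 2, $\max_{w<i\le(K+2)n}|\hat\mu_i-\mu(i/n)|\to0$ and $\hat v\to v$ in probability.*

*Proof.* Let $F$ be the distribution function of $\varepsilon_0$, and let $F_b$ be the empirical distribution function of the errors in block $b$. Summability of the mixing coefficients gives $\operatorname{Var}F_b(x)\le C/w$. There are $O(n/w)$ blocks, and $n/w^2\to0$. By Chebyshev's inequality, $\max_b|F_b(x)-F(x)|\to0$ in probability for each $x$. Hence $F_b$ converges to $F$ in the Lévy metric, uniformly in $b$ and in probability.

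Let $i$ lie in block $b+1$. Replacing the $\varepsilon_j$ in block $b$ by $X_j-\mu(i/n)$ moves all but $o(w)$ of them by $o(1)$, because $\mu$ is uniformly continuous on $[0,K+2]$. The Lévy distance therefore changes by $o(1)$, uniformly in $i$. The interquartile mean is translation equivariant and continuous in this metric, and it vanishes at $F$. This proves the first claim. The second follows from the first and the ergodic theorem. ∎
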